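\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{mathtools}

\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{lem}{\textbf{Lemma}}
\newtheorem{rmk}{\textbf{Remark}}

\title{\LARGE \bf A Linear Proof of Almost Global Stability for a Landmark-Inertial SLAM Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short proof of the almost global asymptotic stability theorem of Boughellaba, Berkane and Tayebi for their landmark-inertial Simultaneous Localization and Mapping (SLAM) observer. The assumptions are unchanged: exact measurements, a positive attitude gain, and a Hurwitz translational error matrix. We show that the attitude error, written as a quaternion whose norm is left free, obeys a linear differential equation. Its solutions converge, and the attitude error can fail to settle at a rotation about gravity only if the limit is zero, which is a nontrivial linear condition on the initial quaternion. The proof needs no input-to-state stability theorem, no Lyapunov function for the cascade and no Barbalat lemma.
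\end{abstract}

\section{Introduction}
A vehicle equipped with an Inertial Measurement Unit (IMU) and a sensor for the relative positions of unknown landmarks can recover its pose and the map, up to a translation and a rotation about gravity. Nonlinear observers are attractive for this task because their convergence can be guaranteed for almost all initial estimates \cite{BBT,Saha}. The observer of \cite{BBT} follows \cite{WBT} in carrying an auxiliary state, here an estimate of gravity. Its translational errors then form a stable linear system, which drives a single-vector attitude filter of the type studied in \cite{Mahony}. The main theorem of \cite{BBT} states that this cascade is almost globally asymptotically stable (AGAS). The difficulty is to show that the decaying input does not steer a set of positive measure to the upside-down attitude.

Existing treatments of such cascades are of two kinds. The first relies on general theory. The proof in \cite{BBT} verifies the hypotheses of the almost global input-to-state stability (ISS) theorem of Angeli and Praly \cite{Angeli}, and almost global ISS also underlies the visual-inertial design in \cite{BTFB}. The stable manifold theorem is used in \cite{WBT}, and chain recurrence in \cite{Welde}. The second kind works with the particular equations on the sphere, where a cascade of the same form appears in tilt estimation \cite{Benallegue}. The simplest argument that we know is that of Bouazza, Berkane and Hamel \cite[Theorem~1]{BBH}. It is written for an optical-flow observer, but it carries over to \cite{BBT}. It consists of three nonlinear arguments. A composite Lyapunov function gives local stability. Barbalat's lemma shows that each solution tends to one of the two poles. An identity for the distance between two solutions shows that, for a given input, at most one tends to the wrong pole. Fubini's theorem then finishes the proof.

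In this paper, we replace these three arguments by the remark that \emph{the attitude error equation is linear in an unnormalized quaternion}. The correction term of the observer is a cross product. Completing it to a quaternion product adds a real part, which changes the length of the quaternion but not the rotation it represents. What results is an integrator and a first-order lag with an integrable input, and the theorem is read off from their solution formulas. The same formulas show that the unobservable yaw error converges, which otherwise takes a separate argument. From \cite{BBH} we keep the use of the integrability of the gravity error, and the final application of Fubini's theorem with the translational error fixed.

The linearization has well-known relatives. Vector alignment costs are quadratic forms in the quaternion \cite{Horn}, and gradient flows of Rayleigh quotients are normalized linear flows \cite{Helmke}. Oscillators driven by a common field evolve by linear fractional maps \cite{Marvel,Lohe}, and the unperturbed complementary filter is solved explicitly in \cite{BT}. Our estimate for the linear equation is an elementary case of Levinson's asymptotic integration \cite{Levinson}. Our contribution is to apply these ideas to the whole perturbed cascade. No result from the cited works is used in the proof.

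\section{Preliminaries}
The Euclidean norm is $\|\cdot\|$, the Kronecker product is $\otimes$, and $[a]_\times b=a\times b$ for $a,b\in\mathbb{R}^3$. We identify $\mathbb{R}^3$ with the imaginary part of the quaternions $\mathbb{H}$. Thus $ab=-a^\top b+a\times b$ for $a,b\in\mathbb{R}^3$, and the norm on $\mathbb{H}$ is multiplicative. Each $z\neq0$ defines a rotation $\mathcal{R}(z)\in SO(3)$ by $\mathcal{R}(z)a=zaz^{-1}$, and every rotation arises from a unit quaternion in this way. Differentiating $zaz^{-1}$ gives the usual kinematics, valid whatever the norm of $z$:
\begin{equation}\label{kin}
\tfrac{d}{dt}\mathcal{R}(z)=\mathcal{R}(z)\,[2\,\mathrm{Im}(z^{-1}\dot z)]_\times .
\end{equation}

Let $g\in\mathbb{R}^3\setminus\{0\}$ be the gravity vector, and let $\mathbb{S}^2_g$ be the sphere of radius $\|g\|$. The plane $\mathbb{C}_g:=\mathrm{span}\{1,g\}\subset\mathbb{H}$ is a copy of the complex numbers, and its nonzero elements represent the rotations about $g$. We write $z=z_\parallel+z_\perp$, where $z_\parallel\in\mathbb{C}_g$ and $z_\perp\in\mathbb{R}^3$ is orthogonal to $g$. Since $z_\parallel$ commutes with $g$, $z_\perp$ anticommutes with $g$, and $g^2=-\|g\|^2$, one has
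\begin{equation}\label{alg}
gz-zg=2gz_\perp,\qquad gzg+\|g\|^2z=2\|g\|^2z_\perp .
\end{equation}

\section{Problem Statement}
The vehicle has attitude $R$, position $p$ and velocity $v$, and there are $n\ge1$ fixed landmarks $p_i$. The model is
\[
\dot R=R[\omega^{\mathcal B}]_\times,\qquad \dot p=v,\qquad \dot v=g+Ra^{\mathcal B},
\]
with exact measurements of $\omega^{\mathcal B}$, $a^{\mathcal B}$ and $y_i=R^\top(p-p_i)$. With $\sigma:=k^R\,\hat g\times g$ and $s_j:=\hat Ry_j-\hat p+\hat p_j$, the observer of \cite{BBT} is
\begin{align*}
\dot{\hat R}&=\hat R[\omega^{\mathcal B}+\hat R^\top\sigma]_\times,\\
\dot{\hat p}&=[\sigma]_\times\hat p+\hat v+\textstyle\sum_j k^p_js_j,\\
\dot{\hat v}&=[\sigma]_\times\hat v+\hat g+\hat Ra^{\mathcal B}+\textstyle\sum_j k^v_js_j,\\
\dot{\hat g}&=[\sigma]_\times\hat g+\textstyle\sum_j k^g_js_j,\\
\dot{\hat p}_i&=[\sigma]_\times\hat p_i+\textstyle\sum_j\gamma_{ij}s_j .
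\end{align*}
The gains are constant and are collected in $K_p,K_v,K_g\in\mathbb{R}^n$ and $\Gamma\in\mathbb{R}^{n\times n}$. Define $\tilde R:=R\hat R^\top$ and $\tilde\xi:=\xi-\tilde R\hat\xi$ for $\xi=p,v,g,p_i$. Let $x\in\mathbb{R}^{N}$, $N:=3(n+2)$, stack the vectors $\tilde p-\tilde p_1,\dots,\tilde p-\tilde p_n,\tilde v,\tilde g$. Using $\tilde Rs_j=\tilde p-\tilde p_j$ and $\hat g=\tilde R^\top(g-\tilde g)$, differentiation gives
\begin{align}
\dot{\tilde R}&=-k^R\tilde R\,\big[(\tilde R^\top(g-\tilde g))\times g\big]_\times,\label{Rerr}\\
\dot x&=((A-LC)\otimes I_3)\,x,\label{xerr}
\end{align}
where $C=[I_n~~0_{n\times2}]$ and, with $\mathbf 1$ the column of $n$ ones,
\[
A=\begin{bmatrix}0_{n\times n}&\mathbf 1&0\\0&0&1\\0&0&0\end{bmatrix},\qquad
L=\begin{bmatrix}\mathbf 1K_p^\top-\Gamma\\K_v^\top\\K_g^\top\end{bmatrix}.
\]
The reduced attitude error $\breve g:=\tilde R^\top g\in\mathbb{S}^2_g$ then satisfies
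\begin{equation}\label{gerr}
\dot{\breve g}=k^R[\breve g\times g]_\times\breve g-[\breve g]_\times\Pi(t)x,
\end{equation}
with $\Pi(t):=[0_3~\cdots~0_3~~k^R[g]_\times\tilde R^\top]$. The pair \eqref{xerr}--\eqref{gerr} is the closed-loop system in Theorem~1 of \cite{BBT}.

Since $\Pi$ contains $\tilde R$, a solution of \eqref{xerr}--\eqref{gerr} means a pair $(\tilde R^\top g,x)$ obtained from a solution of \eqref{Rerr}--\eqref{xerr}. We call $(g,0)$ AGAS if it is Lyapunov stable and attracts every solution starting outside a closed set of measure zero in $\mathbb{S}^2_g\times\mathbb{R}^N$. We require both properties to hold for \emph{every} $\tilde R(0)$ compatible with $\breve g(0)$. Our objective is to prove that $(g,0)$ is AGAS in this sense.

\section{Observer Analysis}
Set $\lambda:=k^R\|g\|^2$. Once $x(0)$ is chosen, \eqref{xerr} determines $\tilde g(t)$ independently of the attitude. Hence
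\begin{equation}\label{lin}
\dot z=-\lambda z_\perp+f,\qquad f:=\tfrac{k^R}{2}\,\tilde g(t)\,z\,g,
\end{equation}
is a linear time-varying equation for $z\in\mathbb{H}$.

\begin{lem}\label{lem:lin}
Let $z$ solve \eqref{lin} with $\mathcal{R}(z(0))=\tilde R(0)$. Then $\tilde R(t)=\mathcal{R}(z(t))$ for all $t\ge0$, and
\begin{equation}\label{dist}
\|\breve g-g\|=2\|g\|\,\|z_\perp\|/\|z\| .
\end{equation}
\end{lem}

\begin{proof}
A nonzero solution of a linear equation never vanishes. By \eqref{alg}, equation \eqref{lin} is the same as
\begin{equation}\label{lin2}
2\dot z=-k^R\big((g-\tilde g)\,z\,g+\|g\|^2z\big).
\end{equation}
Multiplying on the left by $z^{-1}$ and taking imaginary parts gives
\[
2\,\mathrm{Im}(z^{-1}\dot z)=-k^R\big(\mathcal{R}(z)^\top(g-\tilde g)\big)\times g .
\]
By \eqref{kin}, $\mathcal{R}(z)$ solves \eqref{Rerr}, so it equals $\tilde R$. Finally, $\breve g=z^{-1}gz$ gives $z(\breve g-g)=2gz_\perp$, which implies \eqref{dist}.
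\end{proof}

We can now state the theorem of \cite{BBT}, together with the additional information that our proof provides.

\begin{thm}\label{thm:main}
Suppose that $k^R>0$ and that $A-LC$ is Hurwitz. Then $(\breve g,x)=(g,0)$ is an AGAS equilibrium of \eqref{xerr}--\eqref{gerr}. More precisely, it is Lyapunov stable, and there is a continuous function $r:\mathbb{R}^N\to[0,2\|g\|]$ such that, whenever
\[
\|\breve g(0)-g\|\neq r(x(0)),
\]
one has $x(t)\to0$ and $\tilde R(t)\to R^*$, where $R^*$ is a constant rotation satisfying $R^*g=g$.
\end{thm}

\begin{proof}
See the Appendix.
\end{proof}

The theorem also gives the convergence of the map. The derivative $\dot{\tilde p}=\tilde v-\sum_jk_j^p(\tilde p-\tilde p_j)$ is linear in $x$, hence integrable. Therefore $\tilde p$ and all the $\tilde p_i$ have a common limit $p^*$. When $\tilde R\to R^*$, it follows that $\hat p_i\to(R^*)^\top(p_i-p^*)$.

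\begin{rmk}
The proof yields local exponential stability as well. In the notation of the Appendix, if $\delta\le\frac12$ at $T=0$, then $\frac12\le\|z\|\le\frac32$, so $\|f(t)\|$ is at most a constant times $e^{-\alpha t}\|x(0)\|$. By \eqref{dist} and \eqref{perp}, for each $0<\mu<\min\{\alpha,\lambda\}$, the error $\|\breve g(t)-g\|$ is at most a constant times $e^{-\mu t}(\|\breve g(0)-g\|+\|x(0)\|)$.
\end{rmk}

\begin{rmk}
One may prefer to regard $\Pi(t)$ in \eqref{gerr} as a prescribed bounded continuous signal. The AGAS property holds under this reading too. The computation of Lemma~\ref{lem:lin} gives $\breve g=z^{-1}gz$, where $\dot z=-\lambda z_\perp+f$ with $f:=-\frac12z\,(\Pi(t)x)$. The Appendix then applies with $b:=\frac12\sup_t\|\Pi(t)\|\,\|x\|$, and with $\mathbb{C}_g$ multiplying on the left instead of the right.
\end{rmk}

\section{Example}
A case that can be solved by hand illustrates the linearization. Suppose that every block of $x(0)$ is parallel to $g$. Then $\tilde g(t)=\phi(t)g$ for an exponentially decaying scalar $\phi$, and \eqref{lin} decouples into
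\[
\dot z_\parallel=-\tfrac{\lambda}{2}\phi\,z_\parallel,\qquad
\dot z_\perp=\big(-\lambda+\tfrac{\lambda}{2}\phi\big)z_\perp .
\]
Let $\theta$ be the angle between $\breve g$ and $g$. By \eqref{dist}, $\tan(\theta/2)=\|z_\perp\|/\|z_\parallel\|$, so for $\theta(0)<\pi$,
\[
\tan\frac{\theta(t)}{2}=\tan\frac{\theta(0)}{2}\,\exp\Big(-\lambda\int_0^t(1-\phi(s))\,ds\Big).
\]
The only exceptional value is $\breve g(0)=-g$. It corresponds to $z_\parallel(0)=0$, which is exactly the case in which $z(t)\to0$.

\section{Conclusions}
With exact measurements, the attitude error of the observer of \cite{BBT} is the rotation represented by the solution of a linear equation in $\mathbb{R}^4$. For a positive attitude gain and a Hurwitz translational error matrix, one estimate for this equation gives stability, almost global attractivity and the convergence of the yaw error. The linearity rests on the gravity error evolving independently of the attitude error. The argument therefore does not cover designs in which the two are coupled, for instance through the estimation of IMU biases.

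\appendices
\section{Proof of Theorem \ref{thm:main}}
Since $A-LC$ is Hurwitz, there are $c_0,\alpha>0$ with $\|x(t)\|\le c_0e^{-\alpha(t-T)}\|x(T)\|$ for $t\ge T\ge0$. Hence $b:=\frac{k^R}{2}\|g\|\|x\|$ satisfies $\int_T^\infty b\,dt\le c\|x(T)\|$ for a constant $c$. Along any nonzero solution of \eqref{lin}, $\frac{d}{dt}\|z\|\le\|f\|\le b\|z\|$. Thus $\|z(t)\|\le\|z(T)\|\exp\int_T^tb\,ds$, and
\begin{equation}\label{int}
\int_T^\infty\|f\|\,dt\le\big(e^{c\|x(T)\|}-1\big)\|z(T)\| .
\end{equation}
The two components of \eqref{lin} integrate to
\begin{align}
z_\parallel(t)&=z_\parallel(T)+\int_T^tf_\parallel(s)\,ds,\label{par}\\
z_\perp(t)&=e^{-\lambda(t-T)}z_\perp(T)+\int_T^te^{-\lambda(t-s)}f_\perp(s)\,ds.\label{perp}
\end{align}
As $f$ is integrable, $z_\parallel$ converges and $z_\perp\to0$. So $z$ has a limit $z_\infty\in\mathbb{C}_g$. Moreover, if $\|z(T)\|=1$ and $\delta:=\|z_\perp(T)\|+e^{c\|x(T)\|}-1$, then \eqref{int}--\eqref{perp} give
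\begin{equation}\label{key}
\|z_\perp(t)\|\le\delta,\qquad\|z(t)\|\ge1-\delta\qquad(t\ge T).
\end{equation}

\emph{Stability.} Take $T=0$ and a unit quaternion $z(0)$ representing $\tilde R(0)$. By \eqref{dist}, $\delta$ depends only on $(\breve g(0),x(0))$ and tends to zero as this pair tends to $(g,0)$. For $\delta<1$, \eqref{dist} and \eqref{key} give $\|\breve g(t)-g\|\le2\|g\|\delta/(1-\delta)$ for all $t\ge0$. Together with $\|x(t)\|\le c_0\|x(0)\|$, this proves stability.

\emph{Attractivity.} If $z_\infty\neq0$, then $\tilde R\to\mathcal{R}(z_\infty)$ by Lemma~\ref{lem:lin}. This limit is a rotation about $g$, so $\breve g\to g$. It remains to see when $z_\infty=0$.

Fix $x(0)$ and a unit vector $u\perp g$, and write $z(0)=z_1+uz_2$ with $z_1,z_2\in\mathbb{C}_g$. Sums of solutions of \eqref{lin2} are solutions, and so are their right multiples by elements of $\mathbb{C}_g$. Therefore
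\[
z_\infty=m_1z_1+m_2z_2,
\]
where $m_1$ and $m_2$ are the limits of the solutions starting at $1$ and $u$. They are not both zero: for $T$ large, the solution with $z(T)=1$ has $\delta<1$, hence a nonzero limit by \eqref{key}. Now $z_\infty=0$ implies $\|m_1\|\|z_1\|=\|m_2\|\|z_2\|$, which by \eqref{dist} means
\[
\|\breve g(0)-g\|=\frac{2\|g\|\,\|m_1\|}{\sqrt{\|m_1\|^2+\|m_2\|^2}}=:r(x(0)).
\]
The limits $m_1,m_2$, and hence $r$, are continuous in $x(0)$. This follows from \eqref{par} by dominated convergence, since $f$ decays exponentially, uniformly for bounded $x(0)$. The set $\{(\breve g,x):\|\breve g-g\|=r(x)\}$ is thus closed. It meets each sphere $\mathbb{S}_g^2\times\{x\}$ in a circle or a point, so it has measure zero by Fubini's theorem. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{BBT}
M.~Boughellaba, S.~Berkane, and A.~Tayebi, ``Nonlinear observer design for landmark-inertial simultaneous localization and mapping,'' \emph{arXiv:2504.04239}, 2025.

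\bibitem{Saha}
A.~Saha \emph{et al.}, ``Synchronous observer design for landmark-inertial SLAM with almost-global convergence,'' \emph{arXiv:2511.04531}, 2025.

\bibitem{WBT}
M.~Wang, S.~Berkane, and A.~Tayebi, ``Nonlinear observers design for vision-aided inertial navigation systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~67, no.~4, pp. 1853--1868, 2022.

\bibitem{Mahony}
R.~Mahony, T.~Hamel, and J.-M. Pflimlin, ``Nonlinear complementary filters on the special orthogonal group,'' \emph{IEEE Transactions on Automatic Control}, vol.~53, no.~5, pp. 1203--1218, 2008.

\bibitem{Angeli}
D.~Angeli and L.~Praly, ``Stability robustness in the presence of exponentially unstable isolated equilibria,'' \emph{IEEE Transactions on Automatic Control}, vol.~56, no.~7, pp. 1582--1592, 2011.

\bibitem{BTFB}
M.~Boughellaba, A.~Tayebi, J.~R. Forbes, and S.~Berkane, ``Nonlinear observer design for visual-inertial odometry,'' \emph{arXiv:2601.07156}, 2026.

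\bibitem{Welde}
J.~Welde, M.~D. Kvalheim, and V.~Kumar, ``A compositional approach to certifying the almost global asymptotic stability of cascade systems,'' \emph{arXiv:2303.15535}, 2023.

\bibitem{Benallegue}
M.~Benallegue, A.~Benallegue, R.~Cisneros, and Y.~Chitour, ``Velocity-aided IMU-based attitude estimation,'' \emph{arXiv:2002.10205}, 2020.

\bibitem{BBH}
T.~Bouazza, S.~Berkane, and T.~Hamel, ``A geometric observer for visual-inertial odometry using optical-flow constraints,'' \emph{arXiv:2611.20098}, 2026.

\bibitem{Horn}
B.~K.~P. Horn, ``Closed-form solution of absolute orientation using unit quaternions,'' \emph{Journal of the Optical Society of America A}, vol.~4, no.~4, pp. 629--642, 1987.

\bibitem{Helmke}
U.~Helmke and J.~B. Moore, \emph{Optimization and Dynamical Systems}. London: Springer, 1994.

\bibitem{Marvel}
S.~A. Marvel, R.~E. Mirollo, and S.~H. Strogatz, ``Identical phase oscillators with global sinusoidal coupling evolve by M\"obius group action,'' \emph{Chaos}, vol.~19, 043104, 2009.

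\bibitem{Lohe}
M.~A. Lohe, ``Systems of matrix Riccati equations, linear fractional transformations, partial integrability and synchronization,'' \emph{Journal of Mathematical Physics}, vol.~60, no.~7, 072701, 2019.

\bibitem{BT}
S.~Berkane and A.~Tayebi, ``On the design of attitude complementary filters on $SO(3)$,'' \emph{IEEE Transactions on Automatic Control}, vol.~63, no.~3, pp. 880--887, 2018.

\bibitem{Levinson}
N.~Levinson, ``The asymptotic nature of solutions of linear systems of differential equations,'' \emph{Duke Mathematical Journal}, vol.~15, pp. 111--126, 1948.

\end{thebibliography}

\end{document}
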